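\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{F}}
\newcommand{\nuc}[1]{\|#1\|_{*}}

\title{Proximal Sampling for the Nuclear Norm\\ in Almost Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for sampling from a composite density $e^{-f-g}$ rely on a proximal sampling oracle, which draws from $e^{-g}$ multiplied by a Gaussian density of variance $\eta$. We construct this oracle for regularizers of $n\times n$ matrices. For the nuclear norm $g(X)=\lambda\nuc{X}$, our algorithm reaches inverse-polynomial error in total variation with $(1+\eta\lambda^2/n)\,n^{\omega+o(1)}$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication. At the usual statistical tuning $\eta\lambda^2\asymp n$, this is the cost of $n^{o(1)}$ singular value decompositions, whereas existing samplers for Lipschitz potentials use about $n^2$ of them. The same bound, with $3$ in place of $\omega$, holds for every convex Lipschitz spectral regularizer. As a consequence, nuclear-norm regression posteriors with this tuning can be sampled from a cold start at the cost of finding their mode by proximal gradient descent, up to a factor $n^{o(1)}$. The algorithm is a recursive Gibbs sampler on random subspaces.
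\end{abstract}

\section{Introduction}

Many posterior distributions in high-dimensional statistics have a density of the form
\begin{equation}\label{eq:target}
\pi(X)\propto\exp(-f(X)-g(X)),
\end{equation}
where $f$ is a smooth negative log-likelihood and $g$ is a non-smooth convex regularizer. Proximal methods find the mode of $\pi$ as quickly as if $g$ were absent. Mou, Flammarion, Wainwright and Bartlett~\cite{MFWB} introduced the corresponding primitive for sampling. Their \emph{proximal sampling oracle} $\mathcal O_{\eta,g}(Y)$, also known as the restricted Gaussian oracle, draws from the density proportional to
\begin{equation}\label{eq:oracle}
\exp\Big(-\frac{1}{2\eta}\fro{X-Y}^2-g(X)\Big).
\end{equation}
Later work has reduced the number of oracle calls needed to sample from~\eqref{eq:target}. Such bounds give fast algorithms only when the oracle itself is cheap.

Mou et al.\ implemented the oracle for separable regularizers, including the Lasso, and for the group Lasso. The nuclear norm, which is the standard regularizer for low-rank matrices, is harder. Its proximity operator is singular value thresholding~\cite{CCS}, so it costs one singular value decomposition (SVD). But the reduction to singular values does not carry over to sampling. The singular vectors of a draw from~\eqref{eq:oracle} are random, and its singular values interact with them and with each other. The best guarantees that we know of treat $g=\lambda\nuc{\cdot}$ as a generic Lipschitz function. For $n\times n$ matrices they use $\widetilde O(1+\eta\lambda^2n)$ SVDs. In the statistically relevant regime the threshold $\eta\lambda$ is comparable to the operator norm $\sqrt{\eta n}$ of the noise, and this count is of order $n^2$, the dimension of the problem.

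We remove this gap, up to a subpolynomial factor. Our implementation of the oracle takes $(1+\eta\lambda^2/n)\,n^{\omega+o(1)}$ operations, for any center $Y$ and without a warm start. For an arbitrary convex Lipschitz spectral regularizer it takes $(1+\eta\lambda^2/n)\,n^{3+o(1)}$ operations. The algorithm still evaluates $g$ about $n^2$ times. The gain comes from placing these evaluations in a tree of nested low-rank subspaces, so that all of them together cost little more than one. The main work is to prove that a sampler confined to such a tree still mixes.

\subsection{Related work}

\paragraph{Composite sampling:}
In dimension $d$, the algorithm of Mou et al.~\cite{MFWB} uses $\widetilde O(d)$ oracle calls when $f$ is well conditioned and $g$ is $O(\sqrt d)$-Lipschitz. It also needs the partition function of~\eqref{eq:oracle}. Lee, Shen and Tian~\cite{LST} removed the partition function and the Lipschitz assumption. Liu and Chewi~\cite{LC} obtained $\widetilde O(\kappa\sqrt d)$ calls, where $\kappa$ is the condition number. We implement the oracle in the form that these later algorithms use, and do not compute the partition function.

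\paragraph{General-purpose samplers:}
If $g$ is convex and $M$-Lipschitz in the Euclidean norm, then~\eqref{eq:oracle} can be sampled with $\widetilde O(1+\eta M^2)$ queries to $g$~\cite{GLL,FYC}. The nuclear norm has $M=\lambda\sqrt n$, which gives the count above. One can instead replace $g$ by a Moreau envelope that is within a constant of it. When $\eta\lambda^2\asymp n$, the smoothed problem has condition number $n^2$. The recent samplers with subpolynomial dimension dependence~\cite{OAI,Guo} then use $n^{2+o(1)}$ gradients, and the accelerated sampler of~\cite{CCLZ} uses $\widetilde O(n^{3/2})$ gradients from a warm start. Each gradient is an SVD.

\paragraph{Nuclear-norm posteriors:}
Pereyra~\cite{Per} applied proximal Langevin methods to these models. Tolbert~\cite{Tol} proved a polynomial bound for nuclear-norm matrix completion with unknown noise level. We take the noise level as known.

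\paragraph{Gibbs sampling and recursion:}
Ascolani, Lavenant and Zanella~\cite{ALZ} proved entropy contraction for the Gibbs sampler by comparing an update with a partial transport towards the target. They allow non-smooth terms that are separable across blocks. We borrow this comparison, but apply it to F\"ollmer drifts~\cite{Fol,Leh} and to non-separable potentials. In place of smoothness we use an information inequality of the kind familiar from adaptive data analysis~\cite{RZ}. Recursing on small corners of an inverse matrix is an idea from algorithms for random spanning trees and matchings~\cite{CMN,Har}.

\paragraph{Basic definitions and notation:}
The Frobenius, operator and nuclear norms are $\fro{\cdot}$, $\op{\cdot}$ and $\nuc{\cdot}$. On any space of matrices, $\gamma$ is the standard Gaussian law and $\pi_g$ is the probability law proportional to $e^{-g}\gamma$. The class $\Cl(\lambda)$ consists of the convex functions with $|g(X)-g(X')|\le\lambda\nuc{X-X'}$. Such a function is differentiable almost everywhere, with $\op{\nabla g}\le\lambda$. All random points at which we take gradients have densities. A \emph{frame} is a matrix with orthonormal columns. The letters $c,C$ denote positive universal constants that may change from line to line.

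We count exact operations on real numbers. These include comparisons, square roots, exponentials, logarithms, and Gaussian or uniform draws. We let $\omega\in(2,3]$ be any exponent such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Inverses, determinants and Cholesky factors then have the same cost, and so does an approximate SVD up to logarithms~\cite{BGKS}.

\section{Nested Gibbs Sampler}

After a translation and a rescaling, the density~\eqref{eq:oracle} has the form $\pi_g$. We describe an algorithm for sampling from $\pi_g$ when the Lipschitz constant is slightly below $\sqrt n$. An outer loop, given in Section~\ref{sec:outer}, handles larger constants.

\subsection{Gibbs updates on random subspaces}

Let $g$ be a function on $\real^{p\times q}$ and let $V\in\real^{q\times r}$ be a frame. Define the \emph{restriction}
\begin{equation}\label{eq:restrict}
g_{X,V}(H):=g\big(X(I-VV^\top)+H^\top V^\top\big),\qquad H\in\real^{r\times p}.
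\end{equation}
The \emph{exact update} $\mathcal T_V$ draws $H\sim\pi_{g_{X,V}}$ and moves from $X$ to $X(I-VV^\top)+H^\top V^\top$. In other words, it resamples $XV$ from its conditional law under $\pi_g$. If $g\in\Cl(\lambda)$, then $g_{X,V}\in\Cl(\lambda)$. An exact update is therefore a smaller instance of the same problem. The transpose in~\eqref{eq:restrict} makes successive restrictions shrink the two sides of the matrix in turn.

\subsection{The recursion}

Fix a number $\ell\ge3+\log n$, which will control the accuracy, and a large universal constant $C_0$. Set
\[
K:=\lceil C_0\ell\rceil,\qquad R:=K\big\lceil e^{\sqrt{\log n\log K}}\big\rceil,\qquad T:=KR^2,\qquad \lambda_k:=R^{-5}\big(\sqrt R/22\big)^k.
\]
Let $D$ be the least positive integer with $R^D\ge n$. Since $D-1\le\sqrt{\log n/\log K}$ and $K\ge22^2$, we have
\begin{equation}\label{eq:params}
K^D\le R,\qquad R^D\le nR,\qquad D(T+1)\le R^4,\qquad \lambda_1\le\dots\le\lambda_D,\qquad \lambda_D^2\ge nR^{-11}.
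\end{equation}
For $1\le k\le D$, let $\M_k$ be the space of $R^k\times R^{k+1}$ matrices. We call $k$ the \emph{height}.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: }$\mathrm{Sample}(k,g)$, for a function $g$ on $\M_k$.
\begin{enumerate}
\item Draw $X\sim\gamma$.
\item Repeat $T$ times:
\begin{itemize}
\item If $k=1$, draw $Z\sim\gamma$ and set $X\leftarrow Z$ with probability $\min\{1,e^{g(X)-g(Z)}\}$.
\item If $k\ge2$, draw a uniformly random frame $V$ of size $R^{k+1}\times R^{k-1}$. Compute $H=\mathrm{Sample}(k-1,g_{X,V})$ and set $X\leftarrow X(I-VV^\top)+H^\top V^\top$.
\end{itemize}
\item Return $X$.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Main results}

\subsection{Statement of the main result}

We consider regularizers on $\real^{m\times n}$ with $m\le n$.

\begin{assumption}[Convex and Lipschitz regularizer]\label{as:lip}
The function $g$ belongs to $\Cl(\lambda)$ for some $\lambda>0$.
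\end{assumption}

\begin{assumption}[Spectral regularizer]\label{as:spec}
The value $g(X)$ depends only on the singular values of $X$, and we can evaluate the function $\phi(x):=g(\mathrm{diag}(x))$ on $\real^m$.
\end{assumption}

Our bounds involve the overhead factor
\[
\mathcal E(\ell):=\ell^{C}\exp\big(C\sqrt{\log n\log\ell}\big),
\]
which is $n^{o(1)}$ whenever $\ell=n^{o(1)}$.

\begin{theorem}\label{thm:main}
Let $Y\in\real^{m\times n}$, $\eta>0$ and $\varepsilon\in(0,1)$, and set
\[
\ell=3+\log\frac{n(1+\lambda\sqrt\eta)(1+\fro Y/\sqrt\eta)}{\varepsilon}.
\]
A sample within TV distance $\varepsilon$ of the density~\eqref{eq:oracle} can be drawn at the following cost.
\begin{enumerate}
\item[(a)] For $g=\lambda\nuc{\cdot}$, at most $(1+\eta\lambda^2/n)\,n^{\omega}\,\mathcal E(\ell)$ operations.
\item[(b)] Under Assumptions~\ref{as:lip} and~\ref{as:spec}, at most $(1+\eta\lambda^2/n)\,n^{3}\,\mathcal E(\ell)$ operations and $(1+\eta\lambda^2/n)\,n^{2}\,\mathcal E(\ell)$ evaluations of $\phi$.
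\end{enumerate}
\end{theorem}

The theorem can be inserted into any algorithm that uses the oracle, such as those of~\cite{LST,LC} for a general smooth $f$. For least-squares models the number of calls depends only logarithmically on the dimension.

\begin{assumption}[Quadratic loss and log-Sobolev inequality]\label{as:f}
The function $f$ is quadratic with $0\preceq\nabla^2f\preceq LI$. For some $\alpha>0$, the target~\eqref{eq:target} satisfies $\KL{\nu}{\pi}\le\frac1{2\alpha}\E_\nu\fro{\nabla\log(d\nu/d\pi)}^2$ for all $\nu$.
\end{assumption}

\begin{corollary}\label{cor:post}
Suppose that Assumption~\ref{as:f} holds with $g=\lambda\nuc{\cdot}$. Set $\bar L=L+\lambda^2/n$, $\kappa=1+\bar L/\alpha$ and $\ell=3+\log\big(n\kappa(1+\fro{\nabla f(0)}/\sqrt{\bar L})/\varepsilon\big)$. Then $\pi$ can be sampled to TV distance $\varepsilon$ with $O(\kappa\ell^2)$ evaluations of $\nabla f$ and $\kappa\,n^\omega\mathcal E(\ell)$ further operations. Under Assumptions~\ref{as:lip}--\ref{as:f}, the same holds with $n^3$ in place of $n^\omega$ and with $\kappa\,n^2\mathcal E(\ell)$ evaluations of $\phi$.
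\end{corollary}

To interpret the bound, consider trace regression. The data are $b=\mathcal A(X^*)+z$, where $\mathcal A$ is linear and $z$ is standard Gaussian noise. Take $f(X)=\frac12\|\mathcal A(X)-b\|_2^2$, possibly with a ridge term added. The usual tuning makes $\lambda$ of order $\op{\mathcal A^*z}$~\cite{NW}. The matrix $\mathcal A^*z$ is Gaussian with covariance at most $LI$, so $\E\op{\mathcal A^*z}\le2\sqrt{Ln}$. Hence $\bar L=O(L)$. If $f$ is $\alpha$-strongly convex, a sample therefore costs $(L/\alpha)\,n^{o(1)}$ gradients and matrix products. Up to the factor $n^{o(1)}$, this is the standard bound for unaccelerated proximal gradient descent on $f+g$.

\subsection{Examples of regularizers}

\paragraph{Unitarily invariant norms:}
If $\phi$ is convex and invariant under permutations and sign changes, then the corresponding function of the singular values is convex~\cite{Lew}. By Mirsky's inequality it lies in $\Cl(\lambda)$ when $\phi$ is $\lambda$-Lipschitz in $\ell_1$. So part (b) covers $\lambda$ times any Schatten or Ky Fan norm. It also covers sorted penalties $\sum_iw_i\sigma_i(X)$ with $\lambda\ge w_1\ge\dots\ge w_m\ge0$.

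\paragraph{Weighted nuclear norms:}
The proof of part (a) applies without change to $\lambda\nuc{W_1XW_2}$, where $W_1,W_2$ are square matrices of operator norm at most one. Such penalties arise in matrix completion with non-uniform sampling.

\subsection{Proof overview}

The correctness of Algorithm 1 does not use Assumption~\ref{as:spec}. Call a quantity \emph{negligible} if it is at most $(e^\ell R)^Ce^{-K/C}$, with $C$ independent of $C_0$. Square roots of negligible quantities are negligible, and so are their multiples by $(e^\ell R)^{O(1)}$. Since $R\le2K\sqrt{nK}$, a negligible quantity is below $e^{-\ell}$ once $C_0$ is large enough.

\begin{proposition}\label{prop:correct}
For every $g\in\Cl(\lambda_D)$ on $\M_D$, the output of $\mathrm{Sample}(D,g)$ is at negligible TV distance from $\pi_g$.
\end{proposition}

Each call makes about $R^2$ recursive calls. For the nuclear norm, Appendix~\ref{app:eval} represents a restriction of height $k$ by matrices of size about $R^{k+1}$. The work inside a call thus drops by a factor $R^\omega$ with each level, and the total is $n^{\omega}R^{O(1)}$. Proposition~\ref{prop:correct} rests on two facts.

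\subsubsection{Fact 1: Entropy contraction without smoothness}

Resampling a fraction $\theta$ of the columns, in a random basis, removes a comparable fraction of the relative entropy.

\begin{lemma}\label{lem:contract}
Let $V\in\real^{q\times r}$ be a uniformly random frame and let $\theta=r/q<1$. Suppose that $g\in\Cl(\lambda)$ on $\real^{p\times q}$, with $\lambda\le c\,\theta^{3/2}\sqrt q$. Then for every Lipschitz function $h$,
\[
\E_V\KL{\pi_h\mathcal T_V}{\pi_g}\le(1-\theta/2)\,\KL{\pi_h}{\pi_g}.
\]
\end{lemma}

A random partial move towards the target equals a deterministic move plus a centered error. Convexity lets us charge all of this error to the target point. That point is spread out enough for $g$ to behave, on average, like a smooth function.

\subsubsection{Fact 2: Gradients shrink along the recursion}

To apply Lemma~\ref{lem:contract} at every height, the Lipschitz constant must decrease like $\sqrt q$. In the worst case it does not: the restriction of $\lambda\nuc{\cdot}$ at $X=0$ is again $\lambda\nuc{\cdot}$. We show that it does decrease at the points that are visited. It suffices to study an idealized process.

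\begin{definition}[Ideal path]
A \emph{schedule} is a sequence $(t_k,\dots,t_j)$ in $\{0,\dots,T\}$, where $1\le j\le k\le D$, with $t_1=0$ if $j=1$. The \emph{ideal path} of a function $g$ on $\M_k$ draws $X\sim\gamma$ and makes $t_k$ exact updates, with independent frames as in Algorithm 1. If $j=k$, it stops. Otherwise it draws one more frame $V$ and \emph{descends}: it follows the ideal path of $g_{X,V}$ with schedule $(t_{k-1},\dots,t_j)$. A state $H$ of this subpath is also regarded as the state $X(I-VV^\top)+H^\top V^\top$ in $\M_k$. We write $g_j$ for the last function reached, and $H_j\in\M_j$ for the last state.
\end{definition}

By~\eqref{eq:params}, an ideal path has at most $R^4$ states.

\begin{lemma}\label{lem:grad}
Let $g\in\Cl(\lambda_k)$ on $\M_k$. For every schedule $(t_k,\dots,t_j)$,
\[
\Prob\big(\op{\nabla g_j(H_j)}>\lambda_j\big)\le(k-j)\big(e^{-R}+nR^3e^{-R/2}\big).
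\]
In particular, this probability is negligible.
\end{lemma}

If a state were independent of the frame $V$, multiplying its gradient by $V$ would shrink the operator norm by about $\sqrt R$. Away from stationarity the two are dependent. We bound the dependence one direction at a time, using reflections.

\section{Proofs}

Section~\ref{sec:thm} deduces the main results from the two lemmas. The lemmas are proved in Sections~\ref{sec:contract} and~\ref{sec:grad}. The linear algebra is in Appendix~\ref{app:eval}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:thm}

\subsubsection{Some known results}

Let $(B_t)_{t\le1}$ be a standard matrix-valued Brownian motion with filtration $(\mathcal F_t)$. For a progressively measurable drift $v$, write
\[
X^v_t=B_t+\int_0^tv_s\,ds,\qquad X^v=X_1^v,\qquad \|v\|^2=\E\int_0^1\fro{v_t}^2dt.
\]

\begin{proposition}[F\"ollmer~\cite{Fol}; see also~\cite{Leh}]\label{prop:follmer}
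Every drift satisfies $\KL{\mathrm{Law}(X^v)}{\gamma}\le\frac12\|v\|^2$. For each Lipschitz $h$ there is a drift $v$ that attains equality and has $X^v\sim\pi_h$. For this drift, $v_t=-\E[\nabla h(X^v)\mid\mathcal F_t]$, and the density of $X^v$ given $\mathcal F_t$ is proportional to $\exp\big(-h(x)-\frac{\fro{x-X_t^v}^2}{2(1-t)}\big)$.
\end{proposition}

For Lipschitz $h$ the drift field is bounded, and smooth for $t<1$. The defining equation therefore has a strong solution, and all these drifts can be built on the same Brownian motion. If $g\in\Cl(\lambda)$, its drift has operator norm at most $\lambda$. This gives a coupling
\begin{equation}\label{eq:couple}
X\sim\pi_g,\qquad Z\sim\gamma,\qquad \op{X-Z}\le\lambda\quad\text{almost surely},
\end{equation}
which is an operator-norm relative of the coupling lemma in~\cite{MFWB}. For convex $g$, the log-Sobolev inequality for strongly log-concave laws gives
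\begin{equation}\label{eq:lsi}
\KL{\pi_h}{\pi_g}\le\tfrac12\,\E_{\pi_h}\fro{\nabla h-\nabla g}^2.
\end{equation}
We also use three concentration inequalities~\cite{Wai,Mec}.
\begin{itemize}
\item[(C1)] If $p\le q$, the singular values of a standard Gaussian $p\times q$ matrix all lie within $\sqrt p+t$ of $\sqrt q$, with probability at least $1-2e^{-t^2/2}$. Its expected operator norm is at most $2\sqrt q$.
\item[(C2)] For $z$ uniform on the unit sphere of $\real^q$ and $\|a\|_2\le1$, we have $\Prob(|\langle a,z\rangle|>t)\le2e^{-qt^2/2}$.
\item[(C3)] A function on $SO(q)$ that is $M$-Lipschitz in the Frobenius norm is sub-Gaussian about its Haar mean, with variance proxy $CM^2/q$.
\end{itemize}

\subsubsection{Proof of Proposition~\ref{prop:correct}}

We first show how to pass from a typical gradient bound to a global one. Let $g\in\Cl(\lambda_D)$ on $\M_k$. Call a point \emph{good} if $g$ is differentiable there with $\op{\nabla g}\le\lambda_k$, and \emph{bad} otherwise. The \emph{truncation} $\tilde g$ is the supremum of the tangent planes of $g$ at good points, or zero if there are none.

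\begin{lemma}\label{lem:trunc}
The truncation lies in $\Cl(\lambda_k)$, and agrees with $g$ in value and gradient at good points. Moreover:
\begin{enumerate}
\item[(a)] $\TV(\pi_{\tilde g},\pi_g)\le nR\sqrt{\pi_{\tilde g}(\mathrm{bad})}$.
\item[(b)] For any schedule, the laws of the ideal paths of $g$ and $\tilde g$, frames included, are within TV distance $nR\sqrt{\E N_{\rm bad}}$. Here $N_{\rm bad}$ is the number of bad states on the path of $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each plane in the supremum lies in $\Cl(\lambda_k)$ and below $g$. Thus $\tilde g\in\Cl(\lambda_k)$, and $\tilde g$ lies between $g$ and its tangent plane at any good point. This proves the first claim. Both gradients have Frobenius norm at most $\lambda_DR^{D/2}\le nR$, so $\fro{\nabla g-\nabla\tilde g}\le2nR\cdot\mathbf 1_{\rm bad}$. Part (a) follows from~\eqref{eq:lsi} and Pinsker's inequality. For part (b), apply~\eqref{eq:lsi} to each exact update. By the chain rule, the divergence between the two path laws is at most $2(nR)^2\,\E N_{\rm bad}$, and Pinsker's inequality finishes the proof.
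\end{proof}

For a function $g$ on $\M_j$, let $\mathrm{err}(g)$ be the TV distance between the output of $\mathrm{Sample}(j,g)$ and $\pi_g$. Let $\nu_g$ be the output law when the recursive calls, if there are any, are replaced by exact samples. Put $e(g)=\TV(\nu_g,\pi_g)$. For $j=1$ we have $\mathrm{err}(g)=e(g)$. For $j\ge2$, coupling the two runs until they first differ gives
\[
\mathrm{err}(g)\le e(g)+\sum_{t=0}^{T-1}\E\,\mathrm{err}(g_{X_t,V}),
\]
where $X_t$ is the state after $t$ exact updates and $V$ is a fresh frame. Unrolling this recursion bounds the error at height $D$ by at most $DT^{D-1}\le n^2R^2$ terms of the form $\E\,e(g_j)$. In each of them, $g_j$ is the last function of an ideal path.

Fix one such term, and let $\tilde g$ be the truncation of $g_j$. We claim that
\begin{equation}\label{eq:claim}
\E\,\nu_{g_j}(\mathrm{bad})\quad\text{and}\quad\E\,\TV(\nu_{g_j},\pi_{\tilde g})\quad\text{are negligible.}
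\end{equation}

Suppose first that $j\ge2$. Apply Lemma~\ref{lem:grad} with $t_j=0,\dots,T$. It shows that the chain defining $\nu_{g_j}$ has a negligible expected number of bad states. By Lemma~\ref{lem:trunc}(b) and Jensen's inequality, $\E\,\TV(\nu_{g_j},\nu_{\tilde g})$ is negligible.

Lemma~\ref{lem:contract} applies to $\tilde g$ with $\theta=R^{-2}$, because $\lambda_j\le R^{-5}R^{j/2}$. It can be iterated conditionally on the frames. Indeed, an exact update sends $\pi_h$ to $\pi_{h'}$ with $h'=\tilde g+\bar h-\bar{\tilde g}$, where
\[
\bar h(X)=-\log\E_{Z\sim\gamma}\,e^{-h(X(I-VV^\top)+ZVV^\top)},
\]
and $h'$ is again Lipschitz. By~\eqref{eq:lsi}, the initial divergence $\KL{\gamma}{\pi_{\tilde g}}$ is at most $(nR)^2$. Convexity of the divergence now gives $\KL{\nu_{\tilde g}}{\pi_{\tilde g}}\le(nR)^2e^{-K/2}$. This proves~\eqref{eq:claim}.

Suppose next that $j=1$. By Lemma~\ref{lem:grad}, all $T+1$ Gaussian draws are good except with negligible probability. When they are, the output is good and the Metropolis chains for $g_1$ and $\tilde g$ coincide. By (C1) and~\eqref{eq:couple}, the complement of $\mathcal B=\{\op H\le3R\}$ has negligible mass under both $\gamma$ and $\pi_{\tilde g}$. On $\mathcal B$, the oscillation of $\tilde g$ is at most $6R^2\lambda_1\le\log2$. The chain whose draws are conditioned to lie in $\mathcal B$ therefore accepts every proposal with probability at least $1/2$. By Doeblin's argument it ends within $2^{-T}$ of $\pi_{\tilde g}(\cdot\mid\mathcal B)$. This again proves~\eqref{eq:claim}.

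By~\eqref{eq:claim}, $\E\,\pi_{\tilde g}(\mathrm{bad})$ is negligible. Lemma~\ref{lem:trunc}(a) then shows that $\E\,\TV(\pi_{\tilde g},\pi_{g_j})$ is negligible, and hence so is $\E\,e(g_j)$. The constants do not depend on the term, so the proposition follows by summing. \qed

\subsubsection{The outer loop and the operation count}\label{sec:outer}

The next lemma combines a known auxiliary-variable construction~\cite{MCBP} with the analysis of the proximal sampler in~\cite{CCSW}.

\begin{lemma}\label{lem:outer}
Under Assumption~\ref{as:f}, let $Q=\nabla^2f$ and $\eta\le1/(2L)$. Given $X$, draw $Z\sim\gamma$ and then
\[
X'\sim\mathcal O_{\eta,g}\big(X-\eta\nabla f(X)+(\eta I-\eta^2Q)^{1/2}Z\big).
\]
Then $\KL{\mathrm{Law}(X')}{\pi}\le(1+\alpha\eta)^{-1}\KL{\mathrm{Law}(X)}{\pi}$.
\end{lemma}

\begin{proof}
Let $P=\eta^{-1}I-Q$ and $\widetilde X=X+P^{-1/2}Z$. When $X\sim\pi$, completing the square shows that the law of $X$ given $\widetilde X$ is~\eqref{eq:oracle} with center $\eta(P\widetilde X-\nabla f(0))$. This is the center in the statement, so the update preserves $\pi$. Since $P^{-1}\succeq\eta I$, the update amounts to adding $N(0,\eta I)$ noise and then applying a further Markov kernel. Under the log-Sobolev inequality, convolving both laws with $N(0,\eta I)$ divides their divergence by at least $1+\alpha\eta$~\cite{CCSW}. The further kernel cannot increase it.
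\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $\eta=1$. The target is~\eqref{eq:target} with $f=\frac12\fro{\cdot-Y}^2$ and $L=\alpha=1$. Iterate Lemma~\ref{lem:outer} with stepsize
\[
\eta_0=\min\{1/2,\;nR^{-11}/\lambda^2\},
\]
starting from $N(Y,I)$. The initial divergence is at most $n\lambda^2/2$ by~\eqref{eq:lsi}. It becomes negligible after $\lceil2K/\eta_0\rceil\le(1+\lambda^2/n)R^{O(1)}$ iterations.

To answer a call with center $A$, let $H^\circ$ denote the upper left $m\times n$ block of $H\in\M_D$. By~\eqref{eq:params}, the function $H\mapsto g(A+\sqrt{\eta_0}H^\circ)$ lies in $\Cl(\lambda_D)$. Run Algorithm 1 on it and return $A+\sqrt{\eta_0}H^\circ$. By Proposition~\ref{prop:correct}, the total error over all calls is negligible.

We compute the acceptance ratios approximately, using Lemma~\ref{lem:eval} in the appendix. The quantity $S$ in that lemma has second moment $(nR)^{O(1)}$. An outer iteration increases $\fro X$ by at most $\fro Y+\fro Z+S$, so every center has second moment $(e^\ell R)^{O(1)}$. The expected error in each acceptance probability is therefore negligible. So is the probability that any decision differs from that of the run with exact values. For $C_0$ large, the sum of all errors is below $e^{-\ell}\le\varepsilon$.

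One run of Algorithm 1 makes $T^{D-k+1}\le R^{2(D-k)+3}$ passes through the loop at height $k$. By Lemma~\ref{lem:eval}, its cost for the nuclear norm is
\[
\sum_{k=1}^DR^{2(D-k)+k\omega+O(1)}\le n^\omega R^{O(1)}.
\]
For a general spectral regularizer, its cost is $\sum_kR^{2(D-k)}\cdot nR^{2k+O(1)}\le n^3R^{O(1)}$, with $O(T^D)\le n^2R^{O(1)}$ evaluations of $\phi$. Finally, $R^{O(1)}\le\mathcal E(\ell)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:post}]
Rescale so that $\bar L=1$, and iterate Lemma~\ref{lem:outer} with $\eta=1/2$, starting from $\gamma$. The log-Sobolev inequality bounds the initial divergence by $e^{O(\ell)}$, so $O(\kappa\ell)$ iterations give TV error $\varepsilon/4$. Since $0\preceq\eta Q\preceq I/2$, truncating the binomial series for $(I-\eta Q)^{1/2}$ after $O(\ell)$ terms adds at most $\varepsilon/4$ in total. Each term costs one gradient.

By~\eqref{eq:couple}, an exact iteration increases $\E\fro X$ by at most $\fro{\nabla f(0)}+3n$. By Markov's inequality, all centers have norm $e^{O(\ell)}$ except with probability $\varepsilon/4$. We stop if this bound is exceeded. Otherwise we answer each call by Theorem~\ref{thm:main} with accuracy $e^{-C\ell}$, noting that $\eta\lambda^2\le n$.
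\end{proof}

\subsection{Analysis of the entropy contraction}\label{sec:contract}

In this section, let $\Pi=VV^\top$, $\Xi=\Pi/\theta-I$ and $\beta=\lambda/(\theta^{3/2}\sqrt q)$. Note that $\E\Pi=\theta I$, so $\E\Xi=0$. We need the following substitute for smoothness, which is proved in Section~\ref{sec:shift}.

\begin{lemma}\label{lem:shift}
Let $g\in\Cl(\lambda)$, $\beta\le1$ and $\tau\le1$. Let $X$ be independent of $V$, with density proportional to $\exp(-g(x)-\fro{x-x_0}^2/(2\tau))$. For every fixed $A\in\real^{p\times q}$,
\[
\E\big[g(X+A\Xi)-g(X)\big]\le C\beta\,\tau^{-1/2}\fro A^2.
\]
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:contract}}

For a drift $v$, define
\[
J(v):=\E\,g(X^v)+\tfrac12\|v\|^2+\log\int e^{-g}\,d\gamma.
\]
By Proposition~\ref{prop:follmer}, $J(v)\ge\KL{\mathrm{Law}(X^v)}{\pi_g}$, with equality for F\"ollmer drifts. Let $v$ and $u$ be the F\"ollmer drifts of $\pi_h$ and $\pi_g$, built on a Brownian motion independent of $V$. Then $J(v)=\KL{\pi_h}{\pi_g}$ and $J(u)=0$. Put $w=u-v$ and $W=\int_0^1w_t\,dt=X^u-X^v$.

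Fix $V$. The drift $v+\frac12w\Pi$ has endpoint $X^v+\frac12W\Pi$, which agrees with $X^v$ after right multiplication by $I-\Pi$. By the chain rule, $\pi_h\mathcal T_V$ has the least divergence from $\pi_g$ among laws with that marginal. Hence
\begin{equation}\label{eq:compare}
\KL{\pi_h\mathcal T_V}{\pi_g}\le J\big(v+\tfrac12w\Pi\big).
\end{equation}
We average the right side over $V$. Expanding the square gives
\[
\E_V\tfrac12\|v+\tfrac12w\Pi\|^2=\big(1-\tfrac\theta2\big)\tfrac12\|v\|^2+\tfrac\theta2\cdot\tfrac12\|u\|^2-\tfrac\theta8\|w\|^2.
\]
For the term involving $g$, we apply convexity to the identity
\[
X^v+\tfrac12W\Pi=\big(1-\tfrac\theta2\big)X^v+\tfrac\theta2\,(X^u+W\Xi).
\]
With $\Delta:=\E[g(X^u+W\Xi)-g(X^u)]$, we obtain
\begin{equation}\label{eq:descent}
\E_VJ\big(v+\tfrac12w\Pi\big)\le\big(1-\tfrac\theta2\big)J(v)+\tfrac\theta2\Delta-\tfrac\theta8\|w\|^2.
\end{equation}
It remains to show that $\Delta\le\|w\|^2/4$.

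Lemma~\ref{lem:shift} does not apply directly, because $W$ depends on $X^u$. We split $W$ into pieces, each of which is determined before some of the noise has arrived. Let $s_i=1-2^{-i}$, and for $i\ge1$ set
\[
W_i=\int_{s_{i-1}}^{s_i}w_t\,dt,\qquad a_i=(\sqrt2-1)\,2^{-i/2}.
\]
Then $\sum_iW_i=W$ and $\sum_ia_i=1$. The matrices $W_i/a_i$ are uniformly bounded, since $w$ is bounded. By Jensen's inequality,
\[
\Delta\le\sum_{i\ge1}a_i\,\E\big[g(X^u+W_i\Xi/a_i)-g(X^u)\big].
\]
Given $\mathcal F_{s_i}$, the matrix $W_i$ is fixed, and $X^u$ has the density in Lemma~\ref{lem:shift} with $\tau=2^{-i}$. Therefore
\[
\Delta\le C\beta\sum_{i\ge1}\frac{2^{i/2}}{a_i}\,\E\fro{W_i}^2\le C\beta\sum_{i\ge1}2^i\,\E\fro{W_i}^2\le C\beta\|w\|^2.
\]
The last step is the Cauchy--Schwarz inequality on intervals of length $2^{-i}$. For $\beta\le c$, the lemma follows from~\eqref{eq:compare} and~\eqref{eq:descent}. \qed

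\subsubsection{Proof of Lemma~\ref{lem:shift}}\label{sec:shift}

Write $\zeta=A\Xi$ and $\delta=\E[g(X+\zeta)-g(X)]$, which is non-negative by Jensen's inequality. We have $\E\zeta=0$ and $\E\fro\zeta^2\le\fro A^2/\theta$. If $\mu$ is the density of $X$, then
\[
\mathcal I:=\KL{\mathrm{Law}(\zeta,X+\zeta)}{\mathrm{Law}(\zeta)\otimes\mathrm{Law}(X)}=\E\log\frac{\mu(X)}{\mu(X+\zeta)}=\delta+\frac{\E\fro\zeta^2}{2\tau}.
\]
Write $\Pi=O\Pi_1O^\top$, with $\Pi_1$ fixed and $O$ uniform on $SO(q)$. If $\op G\le\lambda$, then $\langle G,\zeta\rangle$ is a Lipschitz function of $O$, with constant $2\fro{G^\top A}/\theta\le2\lambda\fro A/\theta$. By (C3), it is centered and sub-Gaussian with variance proxy $\sigma^2=C\theta\beta^2\fro A^2$.

Convexity and the Donsker--Varadhan inequality give, for every $t>0$,
\[
\delta\le\E\langle\nabla g(X+\zeta),\zeta\rangle\le\frac1t\Big(\mathcal I+\log\E\,e^{t\langle\nabla g(X),\zeta\rangle}\Big)\le\frac{\mathcal I}t+\frac{t\sigma^2}2.
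\]
Optimizing over $t$ yields $\delta^2\le2\sigma^2\mathcal I\le2\sigma^2\delta+\sigma^2\fro A^2/(\theta\tau)$. Solving this quadratic inequality,
\[
\delta\le2\sigma^2+\frac{\sigma\fro A}{\sqrt{\theta\tau}}\le C\beta\,\tau^{-1/2}\fro A^2,
\]
as claimed. \qed

\subsection{Gradient bounds along the recursion}\label{sec:grad}

The main step concerns a single descent.

\begin{lemma}\label{lem:one}
Let $g\in\Cl(\lambda_k)$ on $\M_k$, and consider an ideal path that descends at least once. Let $V$ be the frame of the first descent and let $X\in\M_k$ be the last state. Then $\Prob\big(\op{\nabla g(X)V}>\lambda_{k-1}\big)\le e^{-R}$.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:grad}}

We use induction on $k-j$. The case $j=k$ is immediate. Otherwise, let $g'$ be the restriction formed at the first descent, and let $\tilde g\in\Cl(\lambda_{k-1})$ be its truncation. The gradient of $g'$ is the transpose of $\nabla g\,V$, and every initial segment of an ideal path is an ideal path. By Lemma~\ref{lem:one}, each state of the subpath is therefore bad for $g'$ with probability at most $e^{-R}$. By Lemma~\ref{lem:trunc}(b) and Jensen's inequality, the subpaths of $g'$ and $\tilde g$ are at expected TV distance at most $nR\sqrt{R^4e^{-R}}$.

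Consider the event that the last restriction of $\tilde g$ has gradient of operator norm above $\lambda_j$ at the last state. On the subpath of $\tilde g$, the induction hypothesis bounds its probability. Passing to the subpath of $g'$ adds at most $nR^3e^{-R/2}$. Finally, $\nabla g'$ and $\nabla\tilde g$ agree at the last state except with probability $e^{-R}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:one}}

Write $r=R^{k-1}$, $p=R^k$, $q=R^{k+1}$ and $\lambda=\lambda_k$. Let $X_0,\dots,X_N=X$ be the states of the path in $\M_k$. Since $N\le R^4$,
\begin{equation}\label{eq:slack}
N\lambda\le\sqrt p/R.
\end{equation}
Let $\xi$ denote the whole path, consisting of its states and frames. Let $\Prob$ be its law, and let $\mathbb Q$ be its law when $g=0$. Under $\mathbb Q$, each state is standard Gaussian and independent of the frames.

\paragraph{Step 1: The path is close to a Gaussian path.}
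Use the same frames and initial Gaussian draws in both paths, and apply the coupling~\eqref{eq:couple} at every exact update. At height $k$, an update multiplies the difference of the two states by a projection and adds a matrix of operator norm at most $\lambda$. A descent multiplies the difference by a projection and adds the difference accumulated in the subpath. By induction on the height, corresponding states differ by at most $N\lambda\le\sqrt p$ in operator norm. By (C1) with $t=2\sqrt p$, the event
\[
\mathcal G:=\Big\{\max_i\op{X_i}\le2\sqrt q,\quad\sigma_{\min}(X)\ge\tfrac12\sqrt q,\quad\op{XV}\le5\sqrt p\Big\}
\]
satisfies $\Prob(\mathcal G^c)\le2(N+2)e^{-2p}$. Let $\Pi_0$ be the projection onto $\ker X\subset\real^q$. On $\mathcal G$, this kernel has dimension $q-p$, and
\begin{equation}\label{eq:row}
\op{(I-\Pi_0)V}\le\op{XV}/\sigma_{\min}(X)\le10/\sqrt R.
\end{equation}
It remains to bound $\nabla g(X)\Pi_0V$.

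\paragraph{Step 2: A reflection changes the likelihood by a bounded amount.}
The group $O(q)$ acts on paths. The path $\xi O$ has states $X_iO$. Its frames at height $k$ are multiplied on the left by $O^\top$, and its other frames are unchanged. This action preserves both $\mathbb Q$ and $\mathcal G$.

If $X_i$ results from an exact update, let $P_i$ be the orthogonal projection onto the resampled subspace of $\M_k$. It multiplies a matrix on each side by a projection. The likelihood ratio is
\[
\rho(\xi):=\frac{d\Prob}{d\mathbb Q}(\xi)=\prod_i\frac{e^{-g(X_i)}}{\E_{Z\sim\gamma}\,e^{-g(Y_i)}},\qquad Y_i:=X_i-P_iX_i+P_iZ,
\]
where the product runs over the exact updates. The ratio $\rho(\xi O)$ is given by the same formula with $g(\cdot\,O)$ in place of $g$.

Let $\xi\in\mathcal G$, and let $U$ be a reflection in a hyperplane of $\real^q$. Since $\nuc{U-I}=2$, we have $|g(YU)-g(Y)|\le2\lambda\op Y$ for all $Y$. Passing from $\xi$ to $\xi U$ thus increases the logarithm of each numerator by at most $4\lambda\sqrt q$. For a denominator, let $\E_*$ be the expectation when the law of $Z$ is tilted by $e^{-g(Y_i)}$. Jensen's inequality gives
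\[
\log\frac{\E\,e^{-g(Y_iU)}}{\E\,e^{-g(Y_i)}}\ge-2\lambda\,\E_*\op{Y_i}\ge-14\lambda\sqrt q.
\]
Here we used $\op{X_i-P_iX_i}\le4\sqrt q$, and $\E_*\op{P_iZ}\le2\sqrt q+\lambda\le3\sqrt q$ from~\eqref{eq:couple} and (C1). With~\eqref{eq:slack}, we conclude that
\begin{equation}\label{eq:reflect}
\rho(\xi U)\le e^{18N\lambda\sqrt q}\rho(\xi)\le e^{p}\rho(\xi)\qquad\text{for all }\xi\in\mathcal G\text{ and all reflections }U.
\end{equation}

\paragraph{Step 3: Averaging over rotations of the kernel.}
The stabilizer of $X$ in $O(q)$ is the orthogonal group of $\ker X$. Let $dO$ be its Haar probability measure. For every non-negative function $\Phi$ of the path,
\begin{equation}\label{eq:orbit}
\E_{\mathbb Q}\,\Phi(\xi)=\E_{\mathbb Q}\int\Phi(\xi O)\,dO.
\end{equation}
Indeed, the two integrands have the same average over each orbit of $O(q)$, and $\mathbb Q$ is invariant.

Fix unit vectors $a\in\real^p$ and $b\in\real^r$, and put $z=\Pi_0Vb$. For $O$ in the stabilizer, passing from $\xi$ to $\xi O$ leaves $X$ and $\nabla g(X)$ unchanged, and replaces $z$ by $O^\top z$.

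Fix $\xi\in\mathcal G$ with $z\ne0$, and give $O$ the law proportional to $\rho(\xi O)\,dO$. The vector $O^\top z$ lies on a sphere of radius at most one in $\ker X$. Any two points $y,y'$ of this sphere are exchanged by a reflection $U$ in the stabilizer. The map $O\mapsto OU$ preserves Haar measure and takes $\{O^\top z=y\}$ to $\{O^\top z=y'\}$. By~\eqref{eq:reflect}, the density of $O^\top z$ with respect to the uniform law on the sphere varies by a factor of at most $e^p$. It is therefore at most $e^p$. Combining this with (C2) and~\eqref{eq:orbit}, and using $q-p\ge q/2$,
\[
\Prob\Big(\mathcal G\cap\big\{|a^\top\nabla g(X)\Pi_0Vb|>6\lambda/\sqrt R\big\}\Big)\le e^p\cdot2e^{-9p}.
\]

Let $a$ and $b$ range over $\frac14$-nets of their spheres. There are at most $9^{p+r}\le e^{5p}$ pairs, and the operator norm is at most twice the maximum over them. Outside an event of probability $2(N+2)e^{-2p}+2e^{-3p}\le e^{-R}$, we thus have both~\eqref{eq:row} and $\op{\nabla g(X)\Pi_0V}\le12\lambda/\sqrt R$. Together they give
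\[
\op{\nabla g(X)V}\le22\lambda/\sqrt R=\lambda_{k-1},
\]
which proves the lemma. \qed

\section{Conclusion}

At the usual statistical tuning, the proximal sampling oracle of the nuclear norm costs the same as its proximity operator, up to a factor $n^{o(1)}$. Every convex Lipschitz spectral regularizer admits the corresponding bound with exponent three. The mixing analysis uses only convexity and a bound on the operator norm of the gradient.

The results have limits. The cost grows with $\eta\lambda^2/n$, so hard constraints such as positive semidefiniteness are not covered. The factor $n^{o(1)}$ is large at realistic sizes, and we have not analyzed floating-point error. It would be useful to know whether a non-recursive version of the sampler has only polylogarithmic overhead, and whether the exponent $\omega$ is attainable for all spectral regularizers.

\appendix
\section{Evaluating the restricted potentials}\label{app:eval}

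Consider one run of Algorithm 1 on the function $H\mapsto g(A+F_1HF_2^\top)$, where $\op{F_1},\op{F_2}\le1$. Let $S$ be the sum of the Frobenius norms of all matrices drawn from $\gamma$ as initial states or proposals. By induction on the height, every state of every call has Frobenius norm at most $S$.

\begin{lemma}\label{lem:eval}
The run can be implemented so that each log acceptance ratio has error at most $(nR)^{O(1)}\lambda e^{-K}(1+\fro A+S)^2$. Apart from its recursive call, a pass through the loop at height $k$ costs:
\begin{enumerate}
\item[(a)] $R^{k\omega+O(1)}$ operations, if $g=\lambda\nuc{\cdot}$;
\item[(b)] $nR^{2k+O(1)}$ operations, and two evaluations of $\phi$ when $k=1$, under Assumptions~\ref{as:lip} and~\ref{as:spec}.
\end{enumerate}
The initialization obeys the bound for a pass at height $D$.
\end{lemma}

\begin{proof}
A uniform frame is obtained by orthonormalizing a Gaussian matrix through a Cholesky factorization. This fits within both bounds, since $R^k\le nR$. Define
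\[
\Sd_\pm(X)=\begin{pmatrix}0&X\\ \pm X^\top&0\end{pmatrix},\qquad E_\pm=\begin{pmatrix}0&I\\ \pm V&0\end{pmatrix},\qquad\text{so that}\quad\Sd_\pm(H^\top V^\top)=E_\pm\Sd_\pm(H)E_\pm^\top.
\]
Fix a sign. A state $H$ of any call corresponds to an $m\times n$ argument $X(H)$ of $g$, and
\begin{equation}\label{eq:rep}
\Sd_\pm(X(H))=M+F\,\Sd_\pm(H)\,F^\top,\qquad\op F\le1.
\end{equation}
At the root, $M=\Sd_\pm(A)$ and $F=\mathrm{diag}(F_1,F_2)$. If a call has state $X$ and $X_\perp=X(I-VV^\top)$, its recursive call has
\begin{equation}\label{eq:child}
M'=M+F\,\Sd_\pm(X_\perp)\,F^\top,\qquad F'=FE_\pm.
\end{equation}

\emph{(a)} For $\sigma\ge0$, we have $\sigma=\frac1\pi\int_\real e^s\log(1+\sigma^2e^{-2s})\,ds$. The integrand is analytic for $|\mathrm{Im}\,s|<\pi/4$. In that strip its modulus is at most $C\min\{\sigma^2e^{-\mathrm{Re}\,s},\sqrt\sigma e^{\mathrm{Re}\,s/2}\}$, so its $L^1$ norm on horizontal lines is at most $C\sigma$. The trapezoidal rule with step $1/K$ therefore has error at most $C\sigma e^{-\pi^2K/2}$~\cite[Theorem 5.1]{TW}. Discard the nodes with $|s|>2K$ and put $t_i=e^{i/K}$. The same bound on the integrand gives
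\[
\Big|\sigma-\frac1{\pi K}\sum_{|i|\le2K^2}t_i\log(1+\sigma^2/t_i^2)\Big|\le Ce^{-K}(1+\sigma^2).
\]
Moreover, $\det(tI+\Sd_-(X))=t^{m+n}\prod_j(1+\sigma_j(X)^2/t^2)$. It thus suffices to compute ratios of these determinants at the $O(K^2)$ nodes $t=t_i$.

Use the minus sign in~\eqref{eq:rep}. The matrix $M$ is then skew-symmetric, so $tI+M$ is invertible. A call stores only the matrices $\Gamma_t=F^\top(tI+M)^{-1}F$, which have $R^k+R^{k+1}$ rows and columns. Sylvester's determinant identity and the resolvent identity give
\[
\frac{\det\big(tI+\Sd_-(X(H))\big)}{\det(tI+M)}=\det\big(I+\Gamma_t\Sd_-(H)\big),\qquad
\Gamma_t'=E_-^\top\big(I+\Gamma_t\Sd_-(X_\perp)\big)^{-1}\Gamma_t\,E_-.
\]
The first formula yields the acceptance ratios, and shows that the inverse in the second exists. The second yields the data for a recursive call. Each costs $O(R^{(k+1)\omega})$ operations per node. At the root, $\Gamma_t$ is computed directly.

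\emph{(b)} We use the following known procedure for rank-one updates. Let $\Sigma$ be diagonal of size $N$, let $z\in\real^N$, and let $\tau\in(0,1)$. In $N\,\mathrm{polylog}(N/\tau)$ operations, one can find a diagonal $\Sigma'$ and an implicit orthogonal matrix $O$ with
\[
\op{\Sigma\pm zz^\top-O\Sigma'O^\top}\le\tau\big(\op\Sigma+\|z\|_2^2\big).
\]
The matrix $O^\top$ can be applied to a vector at the same cost. This is the method of Gu and Eisenstat~\cite{GE}, combined with fast multiplication by Cauchy matrices~\cite{Ger}. One first perturbs the input so that the diagonal entries are separated and the entries of $z$ are not too small. One then bisects all roots of the secular equation simultaneously, and adjusts $z$ so that the computed roots are exact. The eigenvectors form a diagonally scaled Cauchy matrix.

Use the plus sign in~\eqref{eq:rep}. A call stores $F$ in an approximate eigenbasis of $M$, together with the approximate eigenvalues. For a matrix $X$ with $p$ rows,
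\[
\Sd_+(X)=\sum_{i=1}^p\big(c_i^+(c_i^+)^\top-c_i^-(c_i^-)^\top\big),\qquad c_i^\pm=\frac1{\sqrt2}\begin{pmatrix}e_i\\ \pm X^\top e_i\end{pmatrix}.
\]
So~\eqref{eq:child} consists of $2R^k$ rank-one updates, which we perform with $\tau=e^{-K}$ on a copy of the stored data. After each one we rotate the $O(R^{k+1})$ columns of $F$. This costs $nR^{2k+O(1)}$ operations. The root is initialized in the same way, by adding $\Sd_+(A)$ to the zero matrix.

At height one, the same updates give the eigenvalues of $\Sd_+(X(H))$. The largest $m$ of them are the singular values of $X(H)$, and we pass these to $\phi$. Any one evaluation depends on $(nR)^{O(1)}$ updates. Their errors add, since every change of basis is exactly orthogonal. By Weyl's inequality, each singular value has error at most $(nR)^{O(1)}e^{-K}(1+\fro A+S)^2$. The claim follows because $\phi$ is $\lambda$-Lipschitz in $\ell_1$.
\end{proof}

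\end{document}
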